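# Locally minimax adaptive penalized M-estimation with current status data under arbitrary monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract** With current status data, the accuracy with which a smooth distribution function can be estimated depends on when subjects are monitored and on how close the function is to zero or one. We determine this dependence. Consider any law of the monitoring time, any Sobolev ball of integer order $s\ge1$, and any distribution function in the ball of half the radius. The minimax risk over a multiplicative neighborhood of that function is given by an explicit interval packing formula, up to factors depending only on $s$ and an additive term of order $(\log n)^3/n$. One penalized least squares or penalized likelihood estimator attains all these risks to the same accuracy, simultaneously for a scale of losses from squared error to Kullback–Leibler loss. It needs no upper bound on $s$ and no knowledge of the monitoring law, which may be discrete, singular or of unbounded support. The result extends to the Cox model with bounded covariates, a bounded cumulative baseline hazard and a nondegeneracy condition.

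**Keywords** Adaptive estimation · Current status data · Local minimax risk · Penalized M-estimator

## 1 Introduction

In many cross-sectional studies each subject is examined once, and the examination shows only whether an event has already taken place. Such current status data are common in demography, in tumor experiments and in studies of infection. Write $Y$ for the event time, $F$ for its distribution function, $T$ for the monitoring time and $G$ for the law of $T$. The nonparametric maximum likelihood estimator of $F$ converges at the cube root rate (Groeneboom and Wellner, 1992), and so does the estimator of the cumulative baseline hazard in the Cox model (Huang, 1996). Smoothing improves this rate when $F$ is regular (Groeneboom et al., 2010).

Ma and Kosorok (2006) showed that the degree of smoothness need not be known. Their penalized least squares estimator has squared error of order $n^{-2s/(2s+1)}$ when $F$ has $s$ square integrable derivatives. They assume a compact monitoring window, a known upper bound on $s$, and a growth condition on the roughness of the estimator itself. For the likelihood version, which they argue by analogy, $F$ must also be bounded away from zero. Brunel and Comte (2009) obtained adaptive rates over Besov balls when $G$ has a density bounded above and below, and Plancade (2013) treated covariates. Efromovich (2021, 2022) found sharp asymptotic constants for monitoring times with a regular density.

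These results leave two questions open. First, $n^{-2s/(2s+1)}$ is the right benchmark only for regular monitoring. Examinations may take place on a grid (Tang et al., 2012), in clusters, or at heavy-tailed times. Second, the variance $F(1-F)$ of the status indicator may range over many orders of magnitude, and a worst-case rate does not reflect this. In both situations monotonicity can be the effective constraint on one part of the time axis and smoothness on another.

This paper answers both questions with one theorem. For every $G$, Theorem 2.1 evaluates the minimax risk near each smooth distribution function and shows that a single estimator attains it. The statement is nonasymptotic and holds for every integer $s\ge1$, up to constant factors and an additive $(\log n)^3/n$. The rate of Ma and Kosorok follows for both contrasts, without their bound on $s$, their growth condition or positivity. Other designs give other rates. For example, if $s=2$ and $P(T>t)=1/t$ on $[1,\infty)$, the minimax squared $L_2(G)$ risk is of order $n^{-8/11}$. Our estimator differs from the spline estimator of Ma and Kosorok, and we do not obtain sharp constants.

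In related models, pointwise rates that depend on the design were obtained by Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024). Pointwise rates that depend on the size of the function were obtained by Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016). General theory expresses the minimax risk of a given class through its metric entropy (Birgé, 1983; Bilodeau et al., 2023; Li et al., 2025), but leaves that entropy to be evaluated.

Several of our tools are borrowed. We use dimension penalties as in Barron et al. (1999), recursive partitions as in Birman and Solomjak (1967) and Donoho (1997), rearrangement as in Chernozhukov et al. (2009), and the mixture representation of losses of Schervish (1989). Our design-dependent partitions follow an idea from the theory of weighted Hardy operators (Muckenhoupt, 1972; Edmunds et al., 1988).

Section 2 treats the nonparametric model and Sect. 3 the Cox model. Section 4 discusses computation, and Sect. 5 concludes. The longer proofs are in the Appendices.

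## 2 Penalized M-estimation for nonparametric models

We observe $n\ge3$ independent copies of $(T,\delta)$, where $\delta=1\{Y\le T\}$. Let $t_1\le\dots\le t_n$ be the ordered monitoring times, with ties kept in their original order. Let $\delta_i$ be the corresponding indicators, $F_i=F(t_i)$, and $G_n$ the empirical law of the $t_i$. A *segment* is a set of consecutive indices.

### 2.1 Data and model assumptions

For an interval $U$, put $J_s^2(F;U)=\int_U(F^{(s)})^2\,dt$. We assume the following.

A1. $T$ and $Y$ are independent, and $T$ takes values in a closed interval $\mathbb T$, possibly unbounded.

A2. For some unknown integer $s\ge1$ and unknown $0<L<\infty$, $F$ belongs to $\Im_s(L)$. This is the class of nondecreasing functions $\mathbb T\to[0,1]$ with $F^{(s-1)}$ locally absolutely continuous and $J_s(F;\mathbb T)\le L$.

Defective event times are allowed, so every member of $\Im_s(L)$ is admissible. There is no further condition on $G$.

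For $0\le\gamma\le1$ we use the loss

$$R_\gamma(F,\tilde F)=\int d_\gamma(F(t),\tilde F(t))\,dG(t),\qquad d_\gamma(p,q)=\int_p^q\frac{u-p}{\{u(1-u)\}^\gamma}\,du .$$

Thus $2R_0$ is the squared $L_2(G)$ distance and $R_1$ is the Kullback–Leibler divergence between the laws of one observation. The loss $R_1$ dominates every $R_\gamma$ and the squared Hellinger distance.

### 2.2 The penalized M-estimators

Put $N=\lceil\log_2n\rceil$ and $v_k=2^{-|k|}$. The construction has four steps.

*Step 1: bands.* Let $\check p_1\le\dots\le\check p_n$ be the isotonic least squares fit to $\delta_1,\dots,\delta_n$. Define

$$A_k=\{i:v_k/2<\check p_i\le v_k\}\quad(1\le k<N),\qquad A_N=\{i:\check p_i\le v_N\}.$$

Distribute the indices with $\check p_i>1/2$ over $A_{-1},\dots,A_{-N}$ by applying the same rule to $1-\check p_i$. For $k\ge1$ put

$$K_k^\circ=[v_k/4,\,3v_k/2],\qquad K_k=[v_k/8,\,7v_k/4],$$

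and let $K_{-k}^\circ=1-K_k^\circ$ and $K_{-k}=1-K_k$. Empty bands and cells are discarded throughout.

*Step 2: models.* Fix integers $s',\tau\in\{1,\dots,n\}$ and a real $\eta>0$. For $a\le a'$ define the load

$$\mathcal L(a,a')=\sup_{h>0}\;nG_n[a+h,a'-h]\,\min\{1,(h/\eta)^{2s'-1}\}.\tag{1}$$

Given a segment $A$, choose a subsegment $A'$ and cut $A'$ into blocks from left to right. The block starting at $i$ ends at the largest $j\in A'$ with $\mathcal L(t_i,t_j)\le\tau$.

Cut each block, with extreme times $a\le a'$, into three cells. The *middle* cell contains the indices with $a+\eta<t_l<a'-\eta$. Of the other indices, those with $t_l\le(a+a')/2$ form the *left* cell and the rest form the *right* cell. These cells and the at most two components of $A\setminus A'$ form an *initial partition* of $A$.

A *model* on $A$ is obtained from any initial partition by bisecting cells any number of times, and then assigning an order $r_B\in\{1,\dots,n\}$ to each final cell $B$. Bisection separates the first $\lceil |B|/2\rceil$ indices of $B$ from the rest. The model has dimension $D=\sum_Br_B$. Its linear space $S$ consists of the vectors $(f_i)_{i\in A}$ that agree on each $B$ with a polynomial in $t_i$ of degree less than $r_B$.

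*Step 3: penalized fit.* Take either contrast

$$\ell_k(\delta,q)=(\delta-q)^2/v_k\qquad\text{or}\qquad\ell_k(\delta,q)=-\delta\log q-(1-\delta)\log(1-q).$$

On each band, minimize

$$\sum_{i\in A_k}\ell_k(\delta_i,f_i)+\lambda D\tag{2}$$

over all models on $A_k$ and all $f\in S$ with coordinates in $K_k$. Join the minimizers into one vector $\tilde f\in(0,1)^n$.

*Step 4: sorting.* Sort $\tilde f$ in increasing order. At each observed time $t$, let $\hat F(t)$ be the lower median of the sorted values whose indices satisfy $t_i=t$. Interpolate linearly and extend by constants. The estimator $\hat F$ is continuous and nondecreasing.

### 2.3 Risk properties

**Definition 2.1** For an interval $U\subset\mathbb T$, a level $0<v\le1$ and a radius $L>0$, let $m(U,v,L)$ be the largest integer $m\ge0$ such that $U$ contains $m$ disjoint intervals $(x-h,y+h)$, each with its own $x\le y$ and $h>0$, satisfying

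$$nG[x,y]\ \ge\ \max\Big\{\frac{m^2}{v},\ \frac{mv}{L^2h^{2s-1}}\Big\}.\tag{3}$$

Put $m(U,v,0)=0$.

The first term in (3) comes from monotonicity and the second from smoothness. Summing (3) over the intervals gives $m(U,v,L)^3\le nv$.

For a center $F_*\in\Im_s(L/2)$, define the neighborhood

$$\mathcal N=\Big\{F\in\Im_s(L):\ \tfrac12F_*\le F\le2F_*,\quad\tfrac12(1-F_*)\le1-F\le2(1-F_*)\Big\}.$$

For $k\ge1$ let $I_k=\{v_k/2<F_*\le v_k\}$ and $I_{-k}=\{v_k/2<1-F_*\le v_k\}$. These sets are intervals. Put

$$\Psi_\gamma=\frac1n\max\Big\{\sum_{k\ne0}v_k^{1-\gamma}\,m(I_k,v_k,L_k):\ \sum_{k\ne0}L_k^2\le L^2\Big\}.\tag{4}$$

Terms with $|k|>N$ vanish.

**Theorem 2.1** *(Local minimax adaptivity for every design) There is a universal constant $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$ and either contrast. For each integer $s\ge1$ there are positive constants $c=c(s)$ and $C=C(s,\lambda)$ such that, under A1, for all $n\ge3$, $G$, $L>0$, $F_*\in\Im_s(L/2)$ and $\gamma\in[0,1]$,*

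$$c\,\Psi_\gamma\ \le\ \inf_{\tilde F}\sup_{F\in\mathcal N}\mathrm ER_\gamma(F,\tilde F)\ \le\ \sup_{F\in\mathcal N}\mathrm ER_\gamma(F,\hat F)\ \le\ C\Big(\Psi_\gamma+\frac{\log^3n}{n}\Big).\tag{5}$$

*The infimum is over all estimators, including those that know $G,s,L,F_*$ and $\gamma$. For $\gamma=1$, (5) also holds for the squared Hellinger loss. The last inequality remains true when the loss is integrated against $G_n$.*

Below, $c$ and $C$ may change from line to line. They depend at most on $s$ and $\lambda$ unless stated otherwise. The upper bound rests on the following lemma, proved in Appendix A.

**Lemma 2.1** *(Oracle inequality) Assume A1–A2 and $\lambda\ge\lambda_0$. Let $U_k=\{t:F(t)\in K_k^\circ\}$, and fix positive numbers $L_k\ge J_s(F;U_k)$. With probability at least $1-Cn^{-2}$, both $R_\gamma(F,\hat F)$ and its version with $G_n$ are at most*

$$\frac Cn\Big\{\sum_{1\le|k|\le N}v_k^{1-\gamma}m(U_k,v_k,L_k)+\log^3n\Big\}.\tag{6}$$

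*Both losses are always at most $C\log n$.*

*Proof of Theorem 2.1. Upper bound.* Let $F\in\mathcal N$ and take $L_k^2=J_s^2(F;U_k)+L^2/N$. The sets $K_k^\circ$ have bounded overlap, so $\sum_kL_k^2\le C_*^2L^2$ for a constant $C_*$.

On $U_k$ we have $v_k/8\le\min(F_*,1-F_*)\le3v_k$. Hence $U_k$ is covered by boundedly many $I_j$, all with $v_j\asymp v_k$. Take a family of $m=m(U_k,v_k,L_k)$ intervals as in Definition 2.1. Only boundedly many of them contain an endpoint of one of these $I_j$. Therefore some $I_{j(k)}$ contains at least $cm-C$ of them.

Replacing $m$ by a sufficiently small constant multiple of $m$ in (3) compensates for replacing $(v_k,L_k)$ by $(v_{j(k)},L_k/C_*)$. Thus

$$m(U_k,v_k,L_k)\le C\,m(I_{j(k)},v_{j(k)},L_k/C_*)+C.$$

Each $j$ equals $j(k)$ for boundedly many $k$. The radii $L'_j=\max\{L_k/C_*:j(k)=j\}$, with $\max\emptyset=0$, are admissible in (4). So (6) is at most $C(\Psi_\gamma+n^{-1}\log^3n)$. The exceptional event contributes at most $Cn^{-2}\log n$ to the risk.

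*Lower bound.* Fix maximizing radii $L_k$ in (4) and write $m_k=m(I_k,v_k,L_k)$. The problem is invariant under $(t,\delta,F)\mapsto(-t,1-\delta,1-F)$. We may therefore assume that the positive $k$ contribute at least half of (4), and we use only these.

Fix an infinitely differentiable nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For each of the $m_k$ intervals $O=(x-h,y+h)\subset I_k$, define an early step, a late step and their difference:

$$\chi_{O,1}(t)=\chi\Big(\frac{t-x+h}h\Big),\qquad\chi_{O,0}(t)=\chi\Big(\frac{t-y}h\Big),\qquad\phi_O=\chi_{O,1}-\chi_{O,0}.$$

Then $\phi_O$ vanishes outside $O$ and equals one on $[x,y]$. For a constant $0<\epsilon\le1/8$, define $a_O>0$ by $na_O^2\int\phi_O^2\,dG=\epsilon^2v_k$. By (3),

$$a_O\le\epsilon v_k/m_k,\qquad a_O^2h^{1-2s}\le\epsilon^2L_k^2/m_k.\tag{7}$$

For a binary vector $\omega=(\omega_O)$ put

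$$H_\omega=\sum_Oa_O\chi_{O,\omega_O},\qquad\bar a=\sum_Oa_O\le\epsilon,\qquad F_\omega=\frac{F_*+H_\omega}{1+\bar a}.$$

We check that $F_\omega\in\mathcal N$. It is nondecreasing with values in $[0,1]$. The derivatives of the steps live on disjoint intervals, so (7) gives $J_s(H_\omega;\mathbb T)\le C\epsilon L$. Hence $J_s(F_\omega;\mathbb T)\le L$ for small $\epsilon=\epsilon(s)$.

On $I_k$ we have $H_\omega\le\epsilon\sum_{j\ge k}v_j\le4\epsilon F_*$. Also $H_\omega=0$ where $F_*=0$, and $H_\omega=\bar a$ where $F_*>1/2$. It follows that

$$\frac{F_*}{1+\epsilon}\le F_\omega\le(1+4\epsilon)F_*,\qquad\frac{1-F_*}{1+\epsilon}\le1-F_\omega\le(1+2\epsilon)(1-F_*).$$

So $F_\omega\in\mathcal N$, and $F_\omega$ maps $I_k$ into $K_k^\circ$.

Suppose that $\omega$ and $\omega'$ differ only at $O\subset I_k$. Then $|F_\omega-F_{\omega'}|=a_O\phi_O/(1+\bar a)$. The Kullback–Leibler divergence between the two samples is at most $Cna_O^2v_k^{-1}\int\phi_O^2\,dG=C\epsilon^2$. For small $\epsilon$, their total variation distance is at most $1/2$.

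For $p,p'\in K_k^\circ$ and any $q\in[0,1]$,

$$d_\gamma(p,q)+d_\gamma(p',q)\ge cv_k^{-\gamma}(p-p')^2.\tag{8}$$

Indeed, the midpoint of $p$ and $p'$ lies between $q$ and one of them, and $u(1-u)\le3v_k/2$ on $K_k^\circ$. For any estimate, the losses on $O$ under $F_\omega$ and $F_{\omega'}$ therefore sum to at least $c\epsilon^2v_k^{1-\gamma}/n$. By the total variation bound, the two expected losses sum to at least half of this.

Averaging over $\omega$ and summing over $O$, as in Assouad's lemma, gives the lower bound. The squared Hellinger distance satisfies (8) with $\gamma=1$ by the triangle inequality, so the same argument covers it. □

For squared error, the risk over the whole ball is described by a single packing number.

**Corollary 2.1** *(Global risk) Let $m_n=m(\mathbb T,1,L)$. Under the conditions of Theorem 2.1, for every $G$,*

$$\frac{c\lfloor m_n/2\rfloor}{n}\le\inf_{\tilde F}\sup_{F\in\Im_s(L)}\mathrm ER_0(F,\tilde F)\le\sup_{F\in\Im_s(L)}\mathrm ER_0(F,\hat F)\le\frac{C(m_n+\log^3n)}n .$$

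*Proof* For the lower bound take $F_*\equiv1/2$ and note that $m(\mathbb T,1/2,L)\ge\lfloor m_n/2\rfloor$.

For the upper bound, make $F$ its own center and use the radius $2L$. Take maximizing radii in (4), with packing numbers $m_k$. For the $k$ of one sign, keep $\lfloor v_km_k\rfloor$ of the intervals in $I_k$, and let $\mu$ be the total number kept. Summing over these intervals, (3) gives

$$\sum(nG[x,y])^{-1/2}\le\sum_{k\ge1}v_k^{3/2}\le1,\qquad\sum(nG[x,y]h^{2s-1})^{-1}\le4L^2 .$$

By Markov's inequality, at least half of them satisfy both $nG[x,y]\ge\mu^2/16$ and $nG[x,y]h^{2s-1}\ge\mu/(16L^2)$. Hence $\lfloor\mu/16\rfloor\le m_n$. Treating both signs gives $n\Psi_0\le C(m_n+N)$. □

**Corollary 2.2** *(Adaptive convergence rates) Fix an integer $s\ge1$, $L>0$ and $\lambda\ge\lambda_0$. Consider maximal risks over $\Im_s(L)$ as $n\to\infty$.*

*(a) If $\mathbb T=[0,1]$, then uniformly in $G$ the estimator $\hat F$ has squared error risk $O(n^{-2s/(2s+1)})$ and Kullback–Leibler risk $O(n^{-(s+1)/(s+2)})$. Both rates are minimax if $G$ has a density bounded away from zero.*

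*(b) If $\mathbb T=[0,1]$ and $G$ is uniform on $\{1/r,2/r,\dots,1\}$ with $r\ge\log^3n$, the minimax squared error risk is of order $\min\{r,n^{1/(2s+1)}\}/n$, and $\hat F$ attains it.*

*(c) If $\mathbb T=[1,\infty)$ and $P(T>t)=t^{-\alpha}$ with $0<\alpha<2s-1$, the minimax squared error risk is of order $n^{\theta-1}$, and $\hat F$ attains it. Here*

$$\theta=\frac{2s-1}{3(2s-1)+2\alpha(s-1)} .$$

*Proof* Constants may now depend on $L$, $\alpha$ and the lower bound on the density.

(a) Among $m$ disjoint intervals in $[0,1]$, one has $G[x,y]+2h\le2/m$. Hence

$$m(U,v,L)\le\min\{(nv)^{1/3},(2nL^2/v)^{1/(2s+1)}\}.$$

Insert this in (4), with each $F$ as its own center and radius $2L$. For $\gamma=0$ use the second entry. For $\gamma=1$ split the sum at $v_*=n^{-(s-1)/(s+2)}$, where both entries are of order $n^{1/(s+2)}$. All the sums are geometric, and the upper bounds follow.

For the lower bounds, cut $[0,1]$ into $m$ equal intervals and let $[x,y]$ be their middle thirds. Then (3) holds whenever $m\le c\min\{(nv)^{1/3},(n/v)^{1/(2s+1)}\}$. Use the constant centers $1/2$ and $v_k\asymp v_*$, respectively.

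(b) Each $[x,y]$ contains an atom, so $m_n\le r$, and the bound in (a) also applies. If $m\le r/6$, the middle thirds above have mass at least $1/(6m)$. Apply Corollary 2.1.

(c) Cut $[u,2u]$ into $m$ equal intervals, where $u=m^{(2s-2)/(2s-1)}$. With middle thirds and $v=1$, condition (3) holds once $n\ge Cm^3u^\alpha=Cm^{1/\theta}$. Thus $m_n\ge cn^\theta$ for large $n$.

Conversely, take $m=m_n\ge2$ admissible intervals, and let $u$ be the right end of the $\lfloor m/2\rfloor$th. The intervals to the right of $u$ give $nu^{-\alpha}\ge m^3/2$. Each of the others satisfies $1\le(nL^2/m)G[x,y]h^{2s-1}$. Among those with $2^i\le x<2^{i+1}$ we have $\sum G[x,y]\le2^{-i\alpha}$ and $\sum h\le2^{i+1}$. By Hölder's inequality, their number is at most $C\{(n/m)2^{i(2s-1-\alpha)}\}^{1/(2s)}$.

Summing over $2^i\le u$ gives $m^{2s+1}\le Cnu^{2s-1-\alpha}$. Eliminating $u$ yields $m\le Cn^\theta$. Apply Corollary 2.1. □

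The first rate in (a), which also holds in the empirical norm, is the rate in Lemma 2.1 of Ma and Kosorok (2006). The second shows that for $s\ge2$ this rate does not carry over to the likelihood loss once positivity is dropped. For $s\ge2$, the rate in (c) lies strictly between $n^{-2/3}$ and $n^{-2s/(2s+1)}$.

### 2.4 Tuning parameter selection

The only tuning parameter is $\lambda$, since $s',\tau,\eta$ and the polynomial orders are all selected by (2). One fixed $\lambda\ge\lambda_0$ serves every $n,G,s,L$ and $\gamma$. The constant $\lambda_0$ comes from a concentration inequality, and we have not evaluated it numerically.

## 3 Semiparametric models with current status data

We now observe $(T,\delta,Z)$ with $Z\in\mathbb R^d$, and assume the Cox model

$$P(\delta=1\mid T,Z)=1-\exp\{-e^{\beta'Z}\Lambda(T)\}.$$

Fix a known constant $M$. In this section $F$ denotes the rescaled function $\Lambda/(4M)$, so that $R_\gamma$, $\mathcal N$ and $\Psi_\gamma$ keep their meaning. We assume the following.

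A1′. $T$ and $Y$ are conditionally independent given $Z$, and $T\in\mathbb T$.

A2′. The center $F_*=\Lambda_*/(4M)$ belongs to $\Im_s(L/2)$ for an integer $s\ge1$, and $\Lambda_*\le M$.

A3′. $\beta\in\mathbb B$ and $Z\in\mathbb Z_0$, where $\mathbb B$ and $\mathbb Z_0$ are known compact sets.

A4′. The smallest eigenvalue of $\mathrm E\{F_*^2(T)\,\mathrm{Var}(Z\mid T)\}$ is at least some $\kappa>0$, which need not be known.

The function $\Lambda_*$ may vanish on part of $\mathbb T$. The law of $Z$ given $T=t$ need not be smooth in $t$. By A2′, every $F\in\mathcal N$ satisfies $F\le1/2$.

### 3.1 The semiparametric M-estimators

Let $z_i$ be the covariate attached to $t_i$, and put $q_{\beta,i}(x)=1-\exp(-4Mxe^{\beta'z_i})$. By A3′ there is a known $b\ge1$ with $1/b\le q_{\beta,i}'\le b$ on $[0,1]$.

Compute $\check p$ as before, ignoring the covariates. Use the bands $A_1,\dots,A_N$ of Step 1 together with $A_0=\{i:\check p_i>1/2\}$. For $0\le k\le N$ set

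$$K_k^\circ=\Big[\frac{v_k}{4b},\ \min\Big(\frac{3bv_k}2,\frac34\Big)\Big],\qquad K_k=\Big[\frac{v_k}{8b},\ \min\Big(\frac{7bv_k}4,\frac78\Big)\Big].\tag{9}$$

Let $Q_k(\beta)$ be the minimum of (2) with $\ell_k(\delta_i,f_i)$ replaced by $\ell_k(\delta_i,q_{\beta,i}(f_i))$. Choose an $n^{-1/2}$-net $\mathbb B_n\subset\mathbb B$ with $O(n^{d/2})$ points, and define

$$\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb B_n}\sum_kv_kQ_k(\beta).$$

Let $\tilde f$ be the fitted vector at $\hat\beta$. Obtain $\hat F$ by Step 4 and put $\hat\Lambda=4M\hat F$.

### 3.2 Adaptive risk bounds

**Theorem 3.1** *(Local minimax adaptivity in the Cox model) There is $\lambda_0$, depending only on $M,\mathbb B,\mathbb Z_0$ and $d$, such that under A1′–A4′, for $\lambda\ge\lambda_0$, either contrast, all $n\ge3$ and all $\gamma\in[0,1]$,*

$$c\,\Psi_\gamma\le\inf_{\tilde F}\sup_{F\in\mathcal N,\,\beta\in\mathbb B}\mathrm ER_\gamma(F,\tilde F)\le\sup_{F\in\mathcal N,\,\beta\in\mathbb B}\mathrm E\{R_\gamma(F,\hat F)+|\hat\beta-\beta|^2\}\le C\Big(\Psi_\gamma+\frac{\log^3n}n\Big).$$

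*The constants depend only on $s,\lambda,\kappa,M,\mathbb B,\mathbb Z_0$ and $d$.*

The proof is in Appendix B. On a bounded window, take the true function as the center and bound $\Psi_0$ as in Corollary 2.2(a). This gives $\mathrm E\int(\hat\Lambda-\Lambda)^2dG=O(n^{-2s/(2s+1)})$. That is the rate in Lemma 3.1 of Ma and Kosorok (2006), now without an upper bound on $s$, a positive lower bound on $\Lambda$, or a condition on the estimator.

## 4 Computational algorithm

For fixed $A',s'$ and $\tau$, the initial partition depends on $\eta$ only through the comparisons $\mathcal L(t_i,t_j)\le\tau$ and $t_j-t_i\le\eta$. Each comparison changes at most once as $\eta$ increases. A segment therefore has at most $Cn^6$ initial partitions. They can be listed, because the supremum in (1) need only be taken over the distances from design points to $a$ and $a'$.

In the nonparametric model, fitting one cell with one order is a convex program. The criterion (2) is additive over cells. For each initial partition, it is minimized by working upward through the bisection trees, comparing the best fit on each cell with the sum of the optimal values on its two halves. Thus $\hat F$ requires polynomially many convex programs. We have not studied its numerical performance.

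## 5 Concluding remarks

For integer Sobolev orders, one penalized M-estimator adapts to the smoothness, the radius, the monitoring law and the local size of the distribution function. The proof also shows how the two constraints share the work. Smoothness is used on the left and right cells of each block, and monotonicity alone is used on the middle cells.

The upper and lower bounds match in order when $\Psi_\gamma$ is at least of order $(\log n)^3/n$. They do not determine the exact order in nearly parametric problems below that level. Theorem 3.1 gives a risk bound for $\hat\beta$ but no limit distribution. Efficient inference for $\beta$ is treated, under their conditions, by Huang (1996) and Ma and Kosorok (2006).

## Appendix A

### Proof of Lemma 2.1

We use a setting that covers both models. Given the times and covariates, the $\delta_i$ are independent with means $p_i=q_{\beta_0,i}(F_i)$, where $\beta_0$ is the true parameter. The ranges are those in (9). In Sect. 2 the link is the identity, $b=1$, and $\mathbb B_n$ is a single point. In the Cox model, constants may also depend on $M,\mathbb B,\mathbb Z_0$ and $d$.

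We treat bands with $k\ge0$. For negative $k$, replace $\delta,F,f$ by $1-\delta,1-F,1-f$ and exchange initial and final segments.

All fitted values lie in $[\zeta,1-\zeta]$, where $\zeta=1/(16bn)$. The losses are therefore at most $\log(1/\zeta)$. By enlarging $C$, we may assume that $n$ exceeds any given constant, and in particular that $n\ge s$.

For a segment $A$ and a fixed $k$, write $v=v_k$ and $A^\circ=\{i\in A:F_i\in K_k^\circ\}$. This is again a segment. We use three standard tools.

**Technical Tool A.1** With probability at least $1-Cn^{-2}$, all intervals $I$ satisfy

$$nG_n(I)\le2nG(I)+C_0\log n,\qquad nG(I)\le2nG_n(I)+C_0\log n,\tag{10}$$

and all segments $B$ satisfy

$$\Big|\sum_B(\delta_i-p_i)\Big|\le\tfrac14\min\Big\{\sum_Bp_i,\sum_B(1-p_i)\Big\}+C_0\log n.\tag{11}$$

Here $C_0$ is universal. Both statements follow from Bernstein's inequality and a union bound. For (10), write $T=G^{-1}(V)$ with $V$ uniform, and round interval endpoints to multiples of $1/n$.

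**Technical Tool A.2** (Talagrand's inequality; Massart, 2000) Let $(X_{i,f})_f$, $i\le n$, be independent centered processes on a countable set, with $|X_{i,f}|\le B$ and $\sum_i\mathrm EX_{i,f}^2\le\sigma^2$ for all $f$. Then $V=\sup_f|\sum_iX_{i,f}|$ satisfies

$$P\{V>C(\mathrm EV+\sigma\sqrt x+Bx)\}\le e^{-x}\qquad(x>0)$$

with a universal $C$. Our processes are continuous on subsets of Euclidean space, so countability is no restriction.

**Technical Tool A.3** (Contraction; Ledoux and Talagrand, 1991, Theorem 4.12) Let $\sigma_i$ be independent random signs and $\varphi_i$ be $a$-Lipschitz functions with $\varphi_i(0)=0$. For suprema over any bounded set of vectors $y$,

$$\mathrm E\sup_y\Big|\sum\sigma_i\varphi_i(y_i)\Big|\le2a\,\mathrm E\sup_y\Big|\sum\sigma_iy_i\Big|.$$

**Lemma A.1** *(Accuracy of the bands) If (11) holds, then for every $k$,*

$$\sum_{A_k\setminus A_k^\circ}(\delta_i+F_i+v)\le C\log n .$$

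*Proof* On a maximal constant stretch of an isotonic fit, the mean of the data over any initial segment is at least the fitted value. The mean over any final segment is at most that value. The band $A_k$ is a union of such stretches.

The indices of $A_k$ with $F_i$ above $K_k^\circ$ form a final segment $B$, on which $p_i>3v/2$. In the Cox model this uses $F\le1/2$. Thus $\sum_B\delta_i\le v|B|\le\frac23\sum_Bp_i$, and (11) gives $\sum_Bp_i\le C\log n$.

The indices with $F_i$ below $K_k^\circ$ form an initial segment $B'$, on which $p_i<v/4$. If $k<N$, then

$$v|B'|/2\le\sum_{B'}\delta_i\le\tfrac5{16}v|B'|+C_0\log n ,$$

so $v|B'|\le C\log n$. If $k=N$, then $v|B'|\le1$. In both cases (11) gives $\sum_{B'}\delta_i\le C\log n$. Since $F_i\le bp_i$, the lemma follows. □

For a vector $f$ put $\rho_\beta^2(f)=v^{-1}\sum_{A^\circ}\{q_{\beta,i}(f_i)-p_i\}^2$.

**Lemma A.2** *(Control of the contrast) With probability at least $1-Cn^{-2}$ there are numbers $\Gamma_k$ such that*

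$$c\rho_\beta^2(f)-C_1(D+\log n)\le\sum_{A_k}\ell_k(\delta_i,q_{\beta,i}(f_i))-\Gamma_k\le C_1\{\rho_\beta^2(f)+D+\log n\}\tag{12}$$

*for all $k$, all $\beta\in\mathbb B_n$, all models on $A=A_k$, and all $f\in S$ with coordinates in $K_k$. The constants do not depend on $s$ or $\lambda$.*

*Proof* Condition on the times and covariates. Fix $k$, $\beta$, a nonrandom segment $A$ and a model on $A$, and write $q_i=q_{\beta,i}$.

All the links map $K_k$ into an interval $[cv,\min(Cv,1-c)]$. For $p,q$ in that interval,

$$\ell_k(\delta,q)-\ell_k(\delta,p)=\Delta(p,q)-(\delta-p)\{\psi(q)-\psi(p)\},$$

where $\Delta(p,q)\asymp(p-q)^2/v$ and $|\psi'|\le C/v$. For least squares, $\Delta=(p-q)^2/v$ and $\psi(q)=2q/v$. For the likelihood, $\Delta=d_1$ and $\psi$ is the logit. Put $e_i=\delta_i-p_i$ and

$$\nu(f)=\sum_{A^\circ}e_i\{\psi(q_i(f_i))-\psi(p_i)\}.$$

The summands are bounded by $C$. Since $\mathrm Ee_i^2\le Cv$ on $A^\circ$, we have $\mathrm{Var}\,\nu(f)\le C\rho_\beta^2(f)$.

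Let $V_r$ be the supremum of $|\nu(f)|$ over the admissible $f$ with $\rho_\beta(f)\le r$. If there are any such vectors, fix one of them, $f^*$. Then $\mathrm E|\nu(f^*)|\le Cr$, and all of them satisfy $\sum_{A^\circ}(f_i-f_i^*)^2\le Cvr^2$. Let $\Pi$ be the orthogonal projection onto the restriction of $S$ to $A^\circ$. Symmetrization, followed by Tool A.3 conditionally on the $e_i$, gives

$$\mathrm E\sup_f|\nu(f)-\nu(f^*)|\le\frac Cv\,\mathrm E\sup_f\Big|\sum_{A^\circ}\sigma_ie_i(f_i-f_i^*)\Big|\le\frac{Cr}{\sqrt v}\,\mathrm E\big|\Pi(\sigma_ie_i)_i\big|\le Cr\sqrt D.$$

By Tool A.2, $V_r\le C(r\sqrt{D+x}+x)$ with probability at least $1-e^{-x}$.

A segment has at most $Cn^6$ initial partitions (Sect. 4). Each has at most $4^D$ refinements with at most $D$ cells, as one sees by recording whether each node is bisected. There are at most $2^D$ assignments of orders with sum $D$. So there are at most $Cn^68^D$ models of dimension $D$.

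Also $\rho_\beta^2\le Cn$. Take $x=3D+C\log n$ and a union bound over $k,\beta,A$, the models and the integers $1\le r\le C\sqrt n$. With the stated probability, in all cases at once,

$$|\nu(f)|\le C\{\rho_\beta(f)\sqrt{D+\log n}+D+\log n\}.$$

In particular this holds for the random segment $A_k$.

For $i\in A_k\setminus A_k^\circ$, both contrasts satisfy $|\ell_k(\delta_i,q_i(f_i))-\ell_k(\delta_i,v/2)|\le C(\delta_i+v)$. By Lemma A.1, these terms sum to at most $C\log n$. Set

$$\Gamma_k=\sum_{A_k^\circ}\ell_k(\delta_i,p_i)+\sum_{A_k\setminus A_k^\circ}\ell_k(\delta_i,v/2).$$

Then (12) follows from the inequality between arithmetic and geometric means. □

We take $\lambda_0=C_1+1$. Define

$$\mathcal O_k=\min\Big\{v^{-1}\sum_{A_k^\circ}(f_i-F_i)^2+D\Big\},$$

where the minimum is over the models and vectors allowed in (2). The next lemma links the estimator to the packing number.

**Lemma A.3** *(Approximation is bounded by packing) If (10) holds, then $\mathcal O_k\le C\{m(U_k,v,L_k)+\log n\}$.*

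*Proof* If $A_k^\circ$ is empty, the choices $A'=A_k$ and $\tau=n$ give $\mathcal O_k\le3$. Otherwise put

$$m=m(U_k,v,L_k)+\lceil C_0\log n+64b^2\rceil .$$

Use the initial partition with

$$A'=A_k^\circ,\qquad s'=s,\qquad\tau=\min\{n,\lceil3m^2/v\rceil\},\qquad\eta^{2s-1}=\frac{v^2}{mL_k^2}.$$

On the components of $A_k\setminus A_k^\circ$, use any constant in $K_k$.

*There are at most $m$ blocks.* If $\tau=n$ there is only one. Otherwise, each block $\{i,\dots,j\}$ except the last has $\mathcal L(t_i,t_{j+1})>\tau$. So we can write $(t_i,t_{j+1})=(x-h,y+h)$ with

$$nG_n[x,y]>\tau\max\{1,(\eta/h)^{2s-1}\}\ge3\max\Big\{\frac{m^2}v,\frac{mv}{L_k^2h^{2s-1}}\Big\}.$$

Since $C_0\log n\le m^2/v$, (10) shows that this interval satisfies (3) with radius $L_k$. These open intervals are disjoint and lie in $U_k$. As $m>m(U_k,v,L_k)$, there are fewer than $m$ of them.

*Left and right cells.* Consider a left cell, and shift the time axis so that its block starts at $0$. The load of the block is at most $\tau$, so

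$$\#\{i\text{ in the cell}:t_i\ge h\}\le\tau(\eta/h)^{2s-1}\qquad(h>0).\tag{13}$$

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $s-1$. Then $|F(t)-P(t)|\le t^{s-1}\int_0^t|F^{(s)}|$. On the cell, this is at most

$$\eta^{s-1/2}L_k=v/\sqrt m\le v/(8b).$$

By (9), $P(t_i)\in K_k$, so $P$ is admissible.

The Cauchy–Schwarz inequality also gives

$$\{F(t)-P(t)\}^2\le2t^{2s-3/2}\int_0^tu^{1/2}F^{(s)}(u)^2\,du .$$

Applying (13) on the intervals $[2^ju,2^{j+1}u)$, $j\ge0$, we find that $\sum_{t_i\ge u}t_i^{2s-3/2}\le C\tau\eta^{2s-1}u^{-1/2}$, where the sum is over the cell. Hence

$$\sum_{\text{cell}}\{F_i-P(t_i)\}^2\le C\tau\eta^{2s-1}\int(F^{(s)})^2,$$

with the integral taken over the time span of the cell.

Right cells are treated in the same way, by expanding at the right end of the block. The spans have disjoint interiors and lie in $U_k$. All left and right cells together therefore contribute at most $Cv^{-1}\tau\eta^{2s-1}L_k^2+2sm\le Cm$ to $\mathcal O_k$.

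*Middle cells.* Taking $h=\eta$ in (1) shows that a middle cell has at most $\tau$ indices. For a segment $B$ write $o(B)=\max_BF_i-\min_BF_i$. Starting from a middle cell $B_0$, bisect every cell $B$ with $|B|o(B)^2>v$ until none remains.

A cell bisected at depth $j$ has at most $2^{1-j}\tau$ indices, so it has $o(B)>(2^{j-1}v/\tau)^{1/2}$. The oscillations at a given depth sum to at most $o(B_0)$. The total number of bisections is thus at most

$$\sum_{j\ge0}o(B_0)(2^{1-j}\tau/v)^{1/2}\le Cm\,o(B_0)/v .$$

On each final cell, use one of its values $F_i$ as a constant. That cell contributes at most $2$ to $\mathcal O_k$. There are at most $m$ middle cells, and their oscillations sum to at most $Cv$. Their total contribution is at most $Cm$. □

**Lemma A.4** *(Sorting) We have $n\int d_\gamma(F,\hat F)\,dG_n\le2\sum_id_\gamma(F_i,\tilde f_i)$. If (10) holds, then also*

$$nR_\gamma(F,\hat F)\le4\sum_id_\gamma(F_i,\tilde f_i)+C\log^2n .$$

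*Proof* With $w(u)=\{u(1-u)\}^{-\gamma}$ and integration over $(0,1)^2$,

$$d_\gamma(p,q)=\iint_{x<u}1\{p\le x,\ q>u\}w(u)\,dx\,du+\iint_{u<x}1\{p\ge x,\ q<u\}w(u)\,dx\,du .$$

Fix $x<u$. The indices with $F_i\le x$ form an initial segment. Sorting moves the values above $u$ to a final segment, so it cannot increase $\#\{i:F_i\le x,\tilde f_i>u\}$. Passing to medians within tied groups at most doubles this count. The second integral is symmetric, and integrating proves the first claim.

The set $\{t:F(t)\le x,\hat F(t)>u\}$ is an interval, since both functions are monotone. It is empty if $u\ge1-\zeta$. Apply (10) to it and integrate. The additional term is at most

$$C_0\log n\int_0^{1-\zeta}u\,w(u)\,du\le C_0\log n\,\log(1/\zeta).$$

The second integral is again symmetric. □

*Completion of the proof.* Work on the event where (10), (11) and (12) hold. In the nonparametric model, compare the minimizer of (2) with the minimizer defining $\mathcal O_k$. Since $\lambda\ge C_1+1$, (12) gives $v_k^{-1}\sum_{A_k^\circ}(\tilde f_i-F_i)^2\le C(\mathcal O_k+\log n)$. Therefore

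$$\sum_kv_k^{-\gamma}\sum_{A_k^\circ}(\tilde f_i-F_i)^2\le C\sum_kv_k^{1-\gamma}(\mathcal O_k+\log n).\tag{14}$$

For $i\in A_k^\circ$ we have $d_\gamma(F_i,\tilde f_i)\le Cv_k^{-\gamma}(\tilde f_i-F_i)^2$. For the other $i\in A_k$,

$$d_\gamma(F_i,\tilde f_i)\le F_i\log\frac1{\tilde f_i}+\log\frac1{1-\tilde f_i}\le C(F_i+v_k)\log n.$$

By Lemma A.1, these terms sum to at most $C\log^3n$ over all bands. Now (14), Lemma A.3 and Lemma A.4 give (6). □

## Appendix B

### Proof of Theorem 3.1

*Lower bound.* Fix $\beta$ and use the functions $F_\omega$ from the proof of Theorem 2.1. Only positive $k$ occur, since $F_*\le1/4$. The bounds on the links show that the Kullback–Leibler divergence between neighboring samples is still at most $C\epsilon^2$. The rest of the argument is unchanged.

*Upper bound.* Let $(\beta_0,F)\in\mathbb B\times\mathcal N$ be the truth, and work on the event where (10), (11) and (12) hold. Put

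$$W_i(\beta)=e^{(\beta_0-\beta)'z_i}F_i ,$$

so that $p_i=q_{\beta,i}(W_i(\beta))$. The derivatives of the links are bounded above and below on bounded sets. Hence $\rho_\beta^2(f)\asymp v_k^{-1}\sum_{A_k^\circ}\{f_i-W_i(\beta)\}^2$. Moreover, $|W_i(\beta)-F_i|\le Cv_k|\beta-\beta_0|$ on $A_k^\circ$.

Let $f_\beta$ and $D_{k,\beta}$ be the fit and the dimension selected on $A_k$ at $\beta\in\mathbb B_n$. By (12),

$$\begin{aligned}c\Big[v_k^{-1}\sum_{A_k^\circ}\{f_{\beta,i}-W_i(\beta)\}^2+D_{k,\beta}\Big]-C\log n&\le Q_k(\beta)-\Gamma_k\\&\le C\{\mathcal O_k+\log n+v_k|A_k||\beta-\beta_0|^2\}.\end{aligned}\tag{15}$$

Write $\Omega=\sum_kv_k(\mathcal O_k+\log n)$. Comparing $\hat\beta$ with a point of $\mathbb B_n$ within $n^{-1/2}$ of $\beta_0$ gives

$$\sum_k\Big[\sum_{A_k^\circ}\{\tilde f_i-W_i(\hat\beta)\}^2+v_kD_{k,\hat\beta}\Big]\le C\Omega.\tag{16}$$

We next show that $n|\hat\beta-\beta_0|^2\le C\Omega$. Let $\bar W_i(\beta)$ be the conditional mean of $W_i(\beta)$ given the monitoring times, and put $\xi_i(\beta)=W_i(\beta)-\bar W_i(\beta)$. Given the times, the $\xi_i$ are independent and centered, and $|\xi_i(\beta)|\le CF_i|\beta-\beta_0|$.

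If $|X|\le a$, then $\mathrm{Var}(e^X)\ge e^{-2a}\mathrm{Var}(X)$. Together with A4′ and $F\ge F_*/2$, this gives $\mathrm E\sum_i\xi_i^2(\beta)\ge cn|\beta-\beta_0|^2$. In the original order of the sample, the terms of this sum are independent and bounded by $C|\beta-\beta_0|^2$. By Hoeffding's inequality and a union bound, with probability at least $1-Cn^{-2}$,

$$\sum_i\xi_i^2(\beta)\ge cn|\beta-\beta_0|^2\qquad\text{for all }\beta\in\mathbb B_n.\tag{17}$$

Now condition on the times only. Fix $k$, $\beta$, a segment $A$ and a model on $A$. Let $\Pi$ be the orthogonal projection in $\mathbb R^{A^\circ}$ onto the span of $\bar W(\beta)$ and the restriction of $S$. This space is determined by the times and has dimension at most $D+1$. Its unit sphere has a $1/2$-net with at most $5^{D+1}$ points.

On $A^\circ$ we have $|\xi_i|\le Cv_k$. Apply Hoeffding's inequality on the net, and take a union bound as in Lemma A.2. With probability at least $1-Cn^{-2}$, in all cases at once,

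$$|\Pi\xi(\beta)|^2\le Cv_k^2(D+\log n).$$

For $f\in S$ we have $(\mathrm{Id}-\Pi)\xi=(\mathrm{Id}-\Pi)(W-f)$. Apply this to the selected models and use (16):

$$\sum_k\sum_{A_k^\circ}\xi_i^2(\hat\beta)\le\sum_k\Big[\sum_{A_k^\circ}\{W_i(\hat\beta)-\tilde f_i\}^2+Cv_k^2(D_{k,\hat\beta}+\log n)\Big]\le C\Omega .$$

By Lemma A.1, the remaining indices add at most $C|\hat\beta-\beta_0|^2\log^2n$. For large $n$, (17) therefore yields $n|\hat\beta-\beta_0|^2\le C\Omega$.

Finally, (15) at $\hat\beta$ gives

$$v_k^{-1}\sum_{A_k^\circ}(\tilde f_i-F_i)^2\le C\{\mathcal O_k+\log n+v_k|A_k||\hat\beta-\beta_0|^2\}.$$

Multiply by $v_k^{1-\gamma}$ and sum over $k$. Since $\sum_k|A_k|=n$ and $v_k\le v_k^{1-\gamma}\le1$, we obtain (14) with $n|\hat\beta-\beta_0|^2$ added on the left.

The last step of Appendix A now bounds $R_\gamma(F,\hat F)+|\hat\beta-\beta_0|^2$ by (6), with the sum taken over $0\le k\le N$. The ranges (9) have bounded overlap, and $F_*\asymp v_k$ on $U_k$. The passage from (6) to $\Psi_\gamma$ in the proof of Theorem 2.1 therefore applies. The exceptional events contribute at most $Cn^{-2}\log n$. □
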